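# Asynchronous Distributed ADMM: Delay-Independent Linear Convergence and Optimal Dependence on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous distributed alternating direction method of multipliers (AD-ADMM) lets a master node proceed without waiting for all of its $N$ workers. Chang, Liao, Hong and Wang proved that it converges linearly when its penalty parameter $\rho$ and proximal parameter $\gamma$ grow exponentially with the maximum delay $\tau$. This paper strengthens their theorem for the same algorithm, assuming only convex $L$-smooth local costs and quadratic growth of the total objective. First, with $\gamma=0$ and $\rho\ge 2NL$, the AD-ADMM converges under arbitrary, even unbounded, delays, and each epoch contributes a contraction factor that does not depend on them. Second, when $\tau$ is known, every $\rho>0$ is admissible with a $\gamma$ linear in $\tau$. A suitable choice reaches accuracy $\epsilon$ in $O(\tau\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number. We prove that no choice of $(\rho,\gamma)$ improves this order once $\tau\ge2$ and $N$ exceeds an absolute constant.

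## I. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}\ F(x)\triangleq\sum_{i=1}^N f_i(x)+h(x),\tag{1}
$$
in which worker $i$ holds the smooth convex cost $f_i$ and a master node holds the convex, possibly non-smooth, function $h$. Regularized least squares and logistic regression with distributed data are typical examples.

The distributed ADMM [3] solves (1) by alternating local minimizations with an aggregation at the master, so every iteration waits for the last worker. The AD-ADMM [1], [4] avoids this wait by aggregating whichever results have arrived. Its linear convergence was established by Chang, Liao, Hong and Wang [2], whose work is the closest to ours. For $\mu$-strongly convex $f_i$'s, [2, Theorem 1] gives the factor $(1+1/(\delta\gamma))^{-1}$ per iteration, with $\delta\ge\gamma/(N\mu)$. Its conditions force $\gamma$ to grow at least like $4^\tau$, so the resulting iteration bound grows at least like $16^\tau$. The experiments in [2], on the other hand, use $\gamma=0$.

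Other guarantees for asynchronous ADMM concern different models. The analyses in [4]–[7] rely on random arrivals, activations or block choices. In particular, the delay-free parameters of [7] are obtained by sampling blocks independently of the delays. The recent grouped method of [8] has a time-averaged bound with a residual error of order $\tau^2$.

More is known for gradient methods. The proximal incremental aggregated gradient (PIAG) method needs $O(\tau\kappa\log(1/\epsilon))$ iterations with a delay-dependent step size, and quadratic growth suffices for its linear convergence [9]–[12]. The averaging method of [13] converges linearly for strongly convex $f_i$'s with a delay-free step size. In these methods, a worker's message is a function of the last point it received. An ADMM worker also carries a dual variable, which remembers all earlier points.

This paper makes three contributions.

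1. We prove linear convergence of the AD-ADMM with $\gamma=0$ and a penalty that does not depend on the delays, which may be unbounded (Theorem 1). The proof uses a Lyapunov function made of unsquared distances in place of the augmented Lagrangian.
2. For bounded delays, we reduce the dependence on $\tau$ from exponential to linear and remove every restriction on $\rho$ (Theorem 2). Both theorems need only quadratic growth, which covers the two function classes of [2].
3. We prove a matching lower bound for all $(\rho,\gamma)$ (Theorem 3). In particular, the $\sqrt\kappa$ complexity of the tuned synchronous ADMM [14] is already lost at $\tau=2$.

**Synopsis:** Section II describes the algorithm. Section III states the three theorems, Section IV proves them, and Section V concludes. The lemmas are proved in the appendices.

## II. Asynchronous Distributed ADMM

Let $\mathcal V=\{1,\dots,N\}$. The algorithm gives worker $i$ a copy $x_i$ of the master variable $x_0$ and a multiplier $\lambda_i$ for the constraint $x_i=x_0$. Let $\mathcal A_k\subseteq\mathcal V$ be the nonempty set of workers that arrive at master iteration $k$, and let $u_i^k$ be the last master iterate sent to worker $i$.

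Given $\rho>0$ and $\gamma\ge0$, iteration $k=0,1,\dots$ of [2, Algorithm 1] is
$$
\begin{aligned}
x_i^{k+1}&=\arg\min_x\ f_i(x)+x^T\lambda_i^k+\tfrac\rho2\|x-u_i^k\|^2, && i\in\mathcal A_k,\\
\lambda_i^{k+1}&=\lambda_i^k+\rho(x_i^{k+1}-u_i^k), && i\in\mathcal A_k,\\
x_0^{k+1}&=\arg\min_x\ h(x)-x^T\sum_i\lambda_i^{k+1}+\tfrac\rho2\sum_i\|x_i^{k+1}-x\|^2+\tfrac\gamma2\|x-x_0^k\|^2,\\
u_i^{k+1}&=x_0^{k+1}, && i\in\mathcal A_k.
\end{aligned}\tag{2}
$$
For $i\notin\mathcal A_k$, the variables $x_i,\lambda_i,u_i$ keep their values.

We start from $x_0^0=x_i^0=u_i^0=x^0\in\operatorname{dom}h$ and $\lambda_i^0=-\nabla f_i(x^0)$. The workers' optimality conditions then give the identity
$$
\lambda_i^k=-\nabla f_i(x_i^k)\quad\text{for all } i,k,\tag{3}
$$
which is also used in [1], [2].

Throughout, every worker is assumed to arrive infinitely often. As in [13], we measure progress in epochs. Set $K_0=1$, and let $K_{m+1}$ be the smallest $K$ for which
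$$
\mathcal A_{K_m}\cup\dots\cup\mathcal A_{K-1}=\mathcal V .
$$
The following stronger condition is used only in Theorems 2 and 3.

**Assumption 1** (Bounded delay). Every worker belongs to at least one of any $\tau$ consecutive sets $\mathcal A_k$.

Under Assumption 1, $K_m\le1+m\tau$.

## III. Linear Convergence Rate Analysis

**Assumption 2.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex. The set $\mathcal X^\star$ of minimizers of $F$ is nonempty.

We write $F^\star$ for the optimal value. In the next two assumptions, $0<\mu\le L$ and $\kappa\triangleq L/\mu$.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex.

**Assumption 4** (Quadratic growth). For all $x$, $F(x)-F^\star\ge\frac{N\mu}2\operatorname{dist}^2(x,\mathcal X^\star)$.

Assumption 3 implies Assumption 4. The setting of [2, Theorem 2] also implies it for some $\mu>0$. There $h=0$ and $f_i$ is a strongly convex function of $A_ix$, so $F(x)-F^\star$ is at least a positive multiple of $\sum_i\|A_i(x-x^\star)\|^2$ for $x^\star\in\mathcal X^\star$.

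The quantity bounded in [2] is the augmented Lagrangian gap
$$
\triangle_k\triangleq\sum_i\Big[f_i(x_i^k)+(\lambda_i^k)^T(x_i^k-x_0^k)+\tfrac\rho2\|x_i^k-x_0^k\|^2\Big]+h(x_0^k)-F^\star .
$$
We bound the sum of the objective error and the consensus error,
$$
E_k\triangleq F(x_0^k)-F^\star+\frac\rho2\sum_i\|x_i^k-x_0^k\|^2 .
$$
By (3) and convexity, $\triangle_k\le E_k$. Also $\triangle_0=E_0$.

The first theorem requires no knowledge of the delays.

**Theorem 1.** *Suppose that Assumptions 2 and 4 hold, and let $\gamma=0$ and $\rho\ge2NL$. Then, for every arrival sequence and every $m\ge0$,*
$$
E_k\le\frac{C\rho}{\mu}\Big(1-\frac{\mu}{C\rho}\Big)^{m-1}\triangle_0\qquad\text{for all }k\ge K_m,\tag{4}
$$
*where $C$ is an absolute constant. Under Assumption 3, one can take $C=5$.*

Long delays can therefore lengthen the epochs, but they cannot destroy convergence. If Assumption 1 happens to hold, (4) is a linear rate in $k$, and the master need not know $\tau$.

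When $\tau$ is known, the proximal term allows any penalty.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold. Let $\rho>0$ be arbitrary, and let*
$$
\gamma\ge4N\tau\,\frac{(\rho+L)^2}{\rho}.\tag{5}
$$
*Then, for all $k\ge0$,*
$$
\triangle_k\le E_k\le\Big(1+\frac{N\mu}{4\gamma}\Big)^{-k}\triangle_0 .\tag{6}
$$
*In particular, $\rho=L$ and $\gamma=16N\tau L$ give $E_k\le\big(1+\frac1{64\tau\kappa}\big)^{-k}\triangle_0$.*

This is the order known for PIAG. The next theorem shows that the AD-ADMM cannot do better, even with strongly convex costs.

**Theorem 3.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $N\ge1/c$, $\tau\ge2$ and $0<\mu\le L$. For every $\rho>0$ and $\gamma\ge0$, there are a problem with $n=1$, a starting point and a periodic arrival sequence, satisfying Assumptions 1–3, such that*
$$
\limsup_{k\to\infty}E_k^{1/k}\ge\exp\Big(-\frac{8}{c\,\tau\kappa}\Big).\tag{7}
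$$
*If $\mu/c\le\rho\le cL$ and $\gamma\le cN\tau L^2/\rho$, they can be chosen so that $E_k$ is unbounded.*

For $\rho\le L$, the right side of (5) has order $N\tau L^2/\rho$. Condition (5) is thus necessary, up to an absolute factor, in the range of penalties named in Theorem 3. In that range, no fixed $\gamma$ works for all delays.

## IV. Proofs of Theorems

### A. Preliminaries and Key Lemmas

Assumption 2 is in force from now on. Put
$$
a=\frac L\rho,\qquad b=\frac\mu\rho,\qquad\theta=\frac\gamma{N\rho},\qquad\alpha=\frac a{1+a},\qquad g_i=\frac1\rho\nabla f_i .
$$
We use two standard facts [15]. The gradients are cocoercive:
$$
\|g_i(x)-g_i(y)\|^2\le a\,(x-y)^T(g_i(x)-g_i(y)).
$$
This also makes $x\mapsto x-g_i(x)$ Lipschitz with constant $\max\{1,a\}$. Second, every proximal map $P$ of a closed convex function is firmly nonexpansive: $\|Px-Py\|^2\le(x-y)^T(Px-Py)$.

Define
$$
d^k=x_0^{k+1}-x_0^k,\qquad\delta_k=\|d^k\|,\qquad w_i^k=x_0^k-u_i^k,\qquad z_i^k=u_i^k-x_i^k .
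$$
For $i\in\mathcal A_k$, let $\xi_i^k=x_i^{k+1}-x_i^k$ and $\eta_i^k=g_i(x_i^{k+1})-g_i(x_i^k)$. By (2), (3) and cocoercivity,
$$
u_i^k-x_i^{k+1}=\eta_i^k,\qquad z_i^k=\xi_i^k+\eta_i^k,\qquad\|\eta_i^k\|\le\alpha\|z_i^k\| .\tag{8}
$$
Consequently,
$$
(w_i^{k+1},z_i^{k+1})=\begin{cases}(0,\ w_i^k+d^k+\eta_i^k),&i\in\mathcal A_k,\\(w_i^k+d^k,\ z_i^k),&i\notin\mathcal A_k.\end{cases}\tag{9}
$$

Let $S^k=\sum_i(x_0^k-x_i^k)$ and $e^k=\sum_i(g_i(x_0^k)-g_i(x_i^k))$. For $k\ge1$, the master's optimality condition and the Lipschitz bound give
$$
G^k\triangleq-\gamma d^{k-1}-\rho(S^k-e^k)\in\partial F(x_0^k),\qquad
\|S^k-e^k\|\le\max\{1,a\}\sum_i\|x_0^k-x_i^k\| .\tag{10}
$$
By convexity, $F(x_0^k)-F^\star\le\|G^k\|\operatorname{dist}(x_0^k,\mathcal X^\star)$. Assumption 4 therefore yields the familiar Polyak–Łojasiewicz bound [16]
$$
F(x_0^k)-F^\star\le\frac{2}{N\mu}\|G^k\|^2 .\tag{11}
$$

The Lyapunov function for Theorem 1 is the total length of the broken lines from $x_i^k$ through $u_i^k$ to $x_0^k$:
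$$
V_k\triangleq\sum_i\big(\|w_i^k\|+\|z_i^k\|\big)\ \ge\ \sum_i\|x_0^k-x_i^k\| .
$$

**Lemma 1.** *Let $\gamma=0$ and $\rho\ge2NL$. For $k\ge1$,*
$$
V_{k+1}\le V_k\qquad\text{and}\qquad N\sum_{i\in\mathcal A_k}\|\eta_i^k\|^2\le V_k(V_k-V_{k+1}).
$$

**Proof:** See Appendix A. ∎

Since $S^k=\sum_i(w_i^k+z_i^k)$, we have $\|S^k\|\le V_k$. The next lemma shows that $V_k$ must decrease unless this inequality is almost tight.

**Lemma 2.** *Let $\gamma=0$, $\rho\ge2NL$ and $k\ge1$. Suppose that every worker arrives at least twice in iterations $k,\dots,k'-1$, and put $D=V_k-V_{k'}$. Then*
$$
V_k^2-\|S^k\|^2\le1600\,NV_kD .\tag{12}
$$
*Under Assumption 3, we also have $D\ge(b/5)V_k$.*

**Proof:** See Appendix B. ∎

For Theorem 2, we need to know how far a worker can lag behind the master.

**Lemma 3.** *Under Assumption 1, for all $\rho>0$, $\gamma\ge0$, $i\in\mathcal V$ and $k\ge1$,*
$$
\|x_0^k-x_i^k\|\le B_k\triangleq\sum_{l=0}^{k-1}\psi_l\,\delta_{k-1-l},\qquad\psi_l\triangleq\alpha^{\max\{\lfloor l/\tau\rfloor-1,\,0\}} .
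$$

**Proof:** See Appendix C. ∎

### B. Proof of Theorem 1

Here $b\le a\le1/(2N)$. Put $\varphi_k=\frac N\rho(F(x_0^k)-F^\star)$ and $v_m=V_{K_m}$. By (10) and (11), for $k\ge1$,
$$
\varphi_k\le\frac2bV_k^2,\qquad E_k\le\frac\rho N\Big(\varphi_k+\frac N2V_k^2\Big)\le\frac\rho N\cdot\frac9{4b}V_k^2 .\tag{13}
$$
Since $z_i^0=0$, (8) gives $x_i^1=x^0$, and so $V_1=N\delta_0$. By (10),
$$
\triangle_0\ge-(G^1)^Td^0\ge N\rho(1-a)\delta_0^2 .
$$
It follows that
$$
v_0^2\le2N\triangle_0/\rho .\tag{14}
$$

Under Assumption 3, Lemma 2 gives $v_{m+2}\le(1-b/5)v_m$. Together with Lemma 1, (13) and (14), this proves (4) with $C=5$.

Now suppose only Assumption 4. Let $P_m=\max\{\varphi_k:K_m\le k<K_{m+2}\}$. Fix $m$, and write $v=v_m$ and $D=v_m-v_{m+6}$.

Take $k$ with $K_{m+2}\le k<K_{m+4}$, and let $l_i<k$ be the last iteration before $k$ at which worker $i$ arrived. Each worker has arrived at least twice in iterations $K_m,\dots,k-1$. Hence $u_i^{l_i}=x_0^{s_i}$ for an index $s_i$ with $K_m<s_i\le l_i$.

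Put $\tilde e=\sum_i\eta_i^{l_i}$. By (8), $\sum_i(x_0^{s_i}-x_0^k)=\tilde e-S^k$. The subgradient inequality for $G^k$ gives
$$
\frac1N\sum_i\varphi_{s_i}-\varphi_k\ge(S^k-e^k)^T(S^k-\tilde e)\ge\tfrac12\big(\|S^k\|^2-\|e^k\|^2-\|\tilde e\|^2\big).\tag{15}
$$
The second inequality discards the term $\frac12\|S^k-e^k-\tilde e\|^2$. By Lipschitz continuity, Lemma 1, and Lemma 2 with $k'=K_{m+6}$,
$$
\|e^k\|\le\frac v{2N},\qquad\|\tilde e\|^2\le vD,\qquad\|S^k\|^2\ge(v-D)^2-1600NvD\ge v^2-1602NvD .
$$
There are two cases.

*Case 1: $1602ND\le v/2$.* The right side of (15) is at least $v^2/4-v^2/8-vD/2\ge v^2/10$. Induction on $k$ gives $P_{m+2}\le P_m-v^2/10$.

*Case 2: $1602ND>v/2$.* Dropping $\|S^k\|^2$ from (15) gives
$$
\varphi_k\le\frac1N\sum_i\varphi_{s_i}+\omega,\qquad\omega\triangleq\frac{v^2}{8N^2}+\frac{vD}2 .
$$
If $k<K_{m+3}$, some worker has not arrived in iterations $K_{m+2},\dots,k-1$, and its index satisfies $s_i<K_{m+2}$. Since $(1-1/N)N\omega+\omega=N\omega$, induction gives $\varphi_k\le P_m+N\omega$ for these $k$. Repeating the argument in the next epoch gives $P_{m+2}\le P_m+2N\omega$. Moreover,
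$$
2N\omega+v^2/10\le v^2/2+NvD\le1603NvD .
$$

As $vD\le v_m^2-v_{m+6}^2$, both cases imply
$$
P_{m+2}\le P_m-v_m^2/10+1603N(v_m^2-v_{m+6}^2).
$$
Define $W_m=P_m+1603N(v_m^2+v_{m+2}^2+v_{m+4}^2)$. Then $W_{m+2}\le W_m-v_m^2/10$. By (13) and $N\le1/(2b)$, we have $W_m\le2500v_m^2/b$. Therefore
$$
W_{m+2}\le(1-b/25000)\,W_m .
$$
Finally, (13) gives $E_k\le(\rho/N)W_m$ for $K_m\le k<K_{m+2}$, and (14) gives $(\rho/N)W_0\le5000\triangle_0/b$. This proves (4) with $C=50000$. ∎

### C. Proof of Theorem 2

We view the master update as a proximal step with a delay error. The error is absorbed in an exponentially weighted sum, a device also used in [2], [9].

Let $q=1+b/(4\theta)$, which is the base in (6), and let $\Phi_k=(F(x_0^k)-F^\star)/(N\rho)$. Condition (5) reads $\theta\ge4\tau(1+a)^2$. By convexity,
$$
F(x_0^t)-F(x_0^{t-1})\le(G^t)^Td^{t-1}=\frac{\|G^t+\gamma d^{t-1}\|^2-\|G^t\|^2-\gamma^2\delta_{t-1}^2}{2\gamma}.
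$$
Using (10), (11) and Lemma 3, we obtain
$$
q\,\Phi_t\le\Phi_{t-1}-\frac\theta2\delta_{t-1}^2+\frac{\max\{1,a\}^2}{2\theta}B_t^2 .\tag{16}
$$

Put $Q=q^{\tau/2}$. Since $b\le a$,
$$
Q\le\exp\Big(\frac1{32(1+a)}\Big)\le1+\frac1{31(1+a)},\qquad\text{and hence}\qquad1-\alpha Q\ge\frac{30}{31(1+a)} .
$$
Grouping the indices $l$ into blocks of length $\tau$ gives $\psi_lq^{l/2}\le Q^2$ and
$$
H\triangleq\sum_{l\ge0}\psi_lq^{l/2}\le\tau\Big(Q+\frac{Q^2}{1-\alpha Q}\Big)\le1.11\,\tau(2+a).
$$
In particular, $\max\{1,a\}H\le2.22\,\tau(1+a)^2\le0.56\,\theta$.

Let $U=\sum_{s=0}^{k-1}q^s\delta_s^2$. Young's convolution inequality gives $\sum_{t=1}^kq^{t-1}B_t^2\le H^2U$. Multiplying (16) by $q^{t-1}$ and summing over $t=1,\dots,k$ yields
$$
q^k\Phi_k\le\Phi_0-\tfrac\theta2(1-0.56^2)U\le\Phi_0-0.34\,\theta U .
$$
By the Cauchy–Schwarz inequality and $q\le Q^2$,
$$
q^kB_k^2\le q\Big(\sum_l\psi_l^2q^l\Big)U\le Q^4HU\le0.64\,\theta U .
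$$
Thus $q^kE_k/(N\rho)\le q^k(\Phi_k+B_k^2/2)\le\Phi_0$, which is (6). ∎

### D. Proof of Theorem 3

Let $\beta\in(0,1/2]$ be a small absolute constant, fixed in Case 3 below, and set $c=\beta^4/12$. All the examples start at $x^0=1$ and use $f_i(x)=\rho a_ix^2/2$ with $a_i\in\{a,b\}$. An arriving worker then computes the convex combination
$$
x_i^{k+1}=\frac{u_i^k+a_ix_i^k}{1+a_i}.\tag{17}
$$
When $h=0$, the master computes
$$
(1+\theta)x_0^{k+1}=\theta x_0^k+\frac1N\sum_i(1-a_i)x_i^{k+1}.\tag{18}
$$
In Cases 1 and 2, worker $N$ arrives at every iteration and the others arrive at iterations $\tau-1,2\tau-1,\dots$.

*Case 1: $\rho<\mu/c$.* Take $a_i=a$ for all $i$ and $h(x)=(N(\rho+L)+\gamma)|x|$. By induction, $0\le x_i^k\le1$ and $x_0^k=0$ for $k\ge1$. By (17), $x_1^k\ge\alpha^{k/\tau}$, so $E_k\ge\frac\rho2\alpha^{2k/\tau}$. Since $\alpha\ge e^{-1/a}\ge e^{-1/(c\kappa)}$, (7) follows.

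*Case 2: $\rho\ge\mu/c$, and either $\rho>cL$ or $\gamma>cN\tau L^2/\rho$.* Here $b\le1/2$ and $\gamma+N\rho\tau/4\ge cN\tau L/4$. Take $a_i=b$ for all $i$ and $h=0$, and put
$$
\omega=\frac b{\theta+\tau/4}\le\frac4{c\tau\kappa}.
$$
We show by induction that $x_0^k\ge e^{-\omega(k+\tau)}$. By (17), $x_i^k$ is a convex combination of iterates $x_0^s$ with $s<k$. For $i<N$, only indices $s\le\max\{k-\tau,0\}$ occur, so $x_i^k\ge e^{-\omega k}$. These workers make up at least half of the network. Hence (18) gives
$$
(1+\theta)x_0^k\ge e^{-\omega(k+\tau)}\big[\theta(1+\omega)+(1-b)(1+\omega\tau/2)\big]\ge(1+\theta)e^{-\omega(k+\tau)} .
$$
Since $E_k\ge N\mu(x_0^k)^2/2$, (7) follows.

*Case 3: $\mu/c\le\rho\le cL$ and $\gamma\le cN\tau L^2/\rho$.* We use the classical mechanism of parametric resonance: an oscillator gains energy if its frequency is switched at every quarter period.

Take $h=0$. The first $\lfloor\beta^2N\rfloor$ workers, called *stiff*, have $a_i=a$ and always arrive together. Their fraction $\chi$ of the network lies in $[\beta^2/2,\beta^2]$, so $b\le c\le\chi$. The other workers have $a_i=b$ and arrive at every iteration.

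Put $\varepsilon=\chi/(1+\theta)$. Let $\ell$ be the least positive integer with $s\triangleq\sqrt{\ell\varepsilon}\ge1/(\beta a)$. We claim that
$$
1/a\le\beta s,\qquad s\le\beta,\qquad2\ell\le\tau .\tag{19}
$$
The first inequality holds by definition. The second follows from $s^2\le\max\{\varepsilon,2(\beta a)^{-2}\}$ and $a\ge1/c$. For the third, note that $1+\theta\le2c\tau a^2$, and therefore
$$
\lfloor\tau/2\rfloor\,\varepsilon\ge\frac\tau3\cdot\frac{\beta^2}{4c\tau a^2}=(\beta a)^{-2}.
$$

Define the state $X^k=(r^k,y^k)^T$ by $r^k=(1-a)x_1^k$ and $y^k=x_0^k/s$. Let $Y_k=\max_{l\le k}\|X^l\|$. All $O(\cdot)$ constants below are absolute.

By (17), $|x_N^k|\le sY_k$ and $(1-b)x_N^{k+1}=x_0^k+O(bs)Y_k$. Since $b/(1+\theta)\le\varepsilon=s^2/\ell$, equation (18) becomes
$$
y^{k+1}=y^k+\frac s\ell\,r^{k+1}+O\Big(\frac{s^2}\ell\Big)Y_k .\tag{20}
$$

For $j\in\{1,2\}$, a *block of type $j$* consists of $j\ell$ iterations in which the stiff workers arrive only at the last one. By (19), every sequence of blocks satisfies Assumption 1. In a block that starts from $X^k$, the coordinate $r$ changes only at the last step, where (17) gives
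$$
r^{k+j\ell}=\alpha r^k-\frac{a-1}{a+1}\,sy^k=r^k-sy^k+O(\beta s)Y_k .
$$
By this relation and (20), every state in the block is within $O(s)Y_k$ of $X^k$, and
$$
X^{k+j\ell}=e^{sJ_j}X^k+O(\beta s)Y_k,\qquad J_j=\begin{pmatrix}0&-1\\ j&0\end{pmatrix}.\tag{21}
$$

One period of the arrival sequence consists of $\lceil\pi/(2\sqrt2s)\rceil$ blocks of type 2 followed by $\lceil\pi/(2s)\rceil$ blocks of type 1. There are $O(1/s)$ blocks, and each multiplies $Y$ by at most $1+O(s)$. So $Y$ grows by at most an absolute factor during a period.

Summing the errors in (21), we see that during a period starting at $k$ the state stays within $O(\beta)Y_k$ of a trajectory of the following flow: $\dot X=J_2X$ for time $\pi/(2\sqrt2)$, and then $\dot X=J_1X$ for time $\pi/2$. The first phase conserves $2r^2+y^2$ and the second conserves $r^2+y^2$, so this flow increases norms by at most $\sqrt2$. Its end map is
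$$
J_1J_2/\sqrt2=\operatorname{diag}(-\sqrt2,\,-1/\sqrt2).
$$

Suppose that $|y^k|\le|r^k|$ and $Y_k\le3|r^k|$ at the start of a period. For a small enough absolute $\beta$, its end index $k'$ then satisfies
$$
|r^{k'}|\ge1.3|r^k|,\qquad|y^{k'}|\le0.8|r^k|,\qquad Y_{k'}\le3|r^k| .
$$
Thus both hypotheses hold again at $k'$. They hold at $k=0$, because $y^0=1/s\le\beta a\le a-1=|r^0|$. Hence $x_1^k$ is unbounded, and so is
$$
E_k\ge\tfrac{N\mu}2(x_0^k)^2+\tfrac\rho2(x_1^k-x_0^k)^2 .
$$
This proves the last assertion of the theorem and also gives (7). ∎

## V. Conclusions

The AD-ADMM needs neither a proximal term nor a bound on the delays. Under quadratic growth, the penalty $\rho=2NL$ gives linear convergence in the number of epochs for every arrival sequence. When a bound $\tau\ge2$ is known and $N$ exceeds an absolute constant, the best tuning takes $\Theta(\tau\kappa)$ iterations per constant-factor reduction of the error in the worst case.

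One question remains open. With $\rho=2NL$, Theorem 1 gives a time constant of $O(N\kappa)$ epochs, whereas the gradient method of [13] has no factor $N$ in the strongly convex case. Theorem 3 rules out delay-free convergence for $\mu/c\le\rho\le cL$. We do not know whether an absolute multiple of $L$ suffices.

## Appendix A: Proof of Lemma 1

For a vector $p$, write $\hat p=p/\|p\|$. If $p=0$, let $\hat p$ be any unit vector.

For $k\ge1$ and $\gamma=0$, the point $x_0^k$ is the proximal map of $h/(N\rho)$ evaluated at $\frac1N\sum_i(x_i^k-g_i(x_i^k))$. Firm nonexpansiveness gives
$$
N\delta_k^2\le(d^k)^T\sum_{i\in\mathcal A_k}(\xi_i^k-\eta_i^k).
$$
We can therefore choose numbers $\sigma_i^k$, $i\in\mathcal A_k$, such that
$$
0\le\sigma_i^k\le\max\{0,(\hat d^k)^T(\xi_i^k-\eta_i^k)\},\qquad\sum_{i\in\mathcal A_k}\sigma_i^k=N\delta_k .\tag{A.1}
$$

Fix $i\in\mathcal A_k$, omit the indices, and define
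$$
R=\|z\|-\Big(1-\frac1{2N}\Big)\sigma-\frac1{2N}\|\sigma\hat d+2N\eta\| .
$$
Cocoercivity and $a\le1/(2N)$ give $2N\|\eta\|^2\le\xi^T\eta$, while (A.1) gives $\sigma^2\le\sigma\hat d^T(\xi-\eta)$. By convexity of the square,
$$
\begin{aligned}
(\|z\|-R)^2&\le\sigma^2+2\sigma\hat d^T\eta+2N\|\eta\|^2\\
&\le2\sigma\hat d^T\xi-\sigma^2+\xi^T\eta\\
&\le\|z\|^2-\|\xi-\sigma\hat d\|^2-\xi^T\eta .
\end{aligned}
$$
Hence $R\ge0$ and
$$
\|\xi-\sigma\hat d\|^2+\xi^T\eta\le2\|z\|R .\tag{A.2}
$$

Denote this number by $R_i^k$, and set $R_i^k=0$ for $i\notin\mathcal A_k$. Define also
$$
T_i^k=\begin{cases}\|w_i^k\|+\delta_k/2+\|d^k/2+\eta_i^k\|-\|z_i^{k+1}\|,&i\in\mathcal A_k,\\ \|w_i^k\|+\delta_k-\|w_i^{k+1}\|,&i\notin\mathcal A_k.\end{cases}
$$
By (9), $T_i^k\ge0$ and
$$
V_{k+1}-V_k+\sum_iT_i^k=N\delta_k+\sum_{i\in\mathcal A_k}\big(\|d^k/2+\eta_i^k\|-\delta_k/2-\|z_i^k\|\big).
$$
The function $t\mapsto\|t\hat d^k+\eta_i^k\|-t$ is nonincreasing, and $\delta_k/2\ge\sigma_i^k/(2N)$. Replacing $t=\delta_k/2$ by $t=\sigma_i^k/(2N)$ and using (A.1), we get
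$$
V_k-V_{k+1}\ge\sum_i(R_i^k+T_i^k)\ge0 .\tag{A.3}
$$
Finally, (A.2) gives $N\|\eta_i^k\|^2\le\|z_i^k\|R_i^k\le V_kR_i^k$. Summing over $\mathcal A_k$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We keep the notation of Appendix A. Let $D_j=\sum_{l=k}^{k'-1}(R_j^l+T_j^l)$, so that $\sum_jD_j\le D$ by (A.3). Let $l_j^1<l_j^2$ be the first two iterations from $k$ onward at which worker $j$ arrives. Put
$$
I_j^1=[k,l_j^1],\qquad I_j^2=(l_j^1,l_j^2],\qquad Z_j^r=z_j^{l_j^r+1},\qquad\nu_j^r=\hat Z_j^r\quad(r=1,2).
$$
Note that $z_j^{l_j^1}=z_j^k$ and $z_j^{l_j^2}=Z_j^1$.

By (9), $Z_j^r$ is the sum of the following vectors:

- $w_j^k$, if $r=1$;
- $d^l$, for $l\in I_j^r$ with $l<l_j^r$;
- $d^l/2$ and $d^l/2+\eta_j^l$, for $l=l_j^r$.

The sum of their norms exceeds $\|Z_j^r\|$ by exactly $\sum_{l\in I_j^r}T_j^l$. For a unit vector $\nu$, we have $\|p\|-\nu^Tp=\frac12\|p\|\|\hat p-\nu\|^2$. Applying this with $\nu=\nu_j^r$ to the listed vectors gives
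$$
\|w_j^k\|\,\|\hat w_j^k-\nu_j^1\|^2\le2D_j,\qquad\sum_{l\in I_j^r}\delta_l\|\hat d^l-\nu_j^r\|^2\le4D_j .\tag{B.1}
$$
The same decomposition gives
$$
\|w_j^k\|\le\|Z_j^1\|+\sum_{l\in I_j^1}T_j^l .\tag{B.2}
$$

*The strongly convex case.* Under Assumption 3, $\xi^T\eta\ge b\|\xi\|^2$. Also $\|z\|\le(1+a)\|\xi\|\le\frac32\|\xi\|$. So (A.2) gives $R\ge(b/5)\|z\|$ at every arrival. Applying this at $l_j^1$ and $l_j^2$ and using (B.2), we obtain
$$
D_j\ge(b/5)\big(\|z_j^k\|+\|w_j^k\|\big).
$$
Summing over $j$ gives $D\ge(b/5)V_k$.

*Proof of (12).* At any arrival, (A.2) and $2\|\eta\|^2\le\xi^T\eta$ give
$$
\|z-\sigma\hat d\|^2\le\tfrac32\big(\|\xi-\sigma\hat d\|^2+2\|\eta\|^2\big)\le3\|z\|R .
$$
Since $\|z\|\|\hat z-\hat d\|\le2\|z-\sigma\hat d\|$, it follows that $\|z\|\|\hat z-\hat d\|^2\le12R$. Since $\|z\|-\sigma\le\sqrt{3\|z\|R}\le(\|z\|+3R)/2$, it also follows that $\|z\|\le2\sigma+3R$. Hence, for every unit vector $\nu$,
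$$
\|z\|\|\hat z-\nu\|^2\le24R+2(2\sigma+3R)\|\hat d-\nu\|^2\le48R+4\sigma\|\hat d-\nu\|^2 .\tag{B.3}
$$

Call the $2N$ labeled vectors $z_j^k,w_j^k$ the *segments*. Assign to them the iterations $l(z_j^k)=l_j^1$ and $l(w_j^k)=l_j^2$. For a segment $p$ of worker $j$, put $\sigma(p)=\sigma_j^{l(p)}$. Then, for every unit vector $\nu$,
$$
\|p\|\|\hat p-\nu\|^2\le108D_j+8\sigma(p)\|\hat d^{\,l(p)}-\nu\|^2 .\tag{B.4}
$$
For $p=z_j^k$, this follows directly from (B.3). For $p=w_j^k$, (B.1) and (B.2) bound the left side by $12D_j+2\|Z_j^1\|\|\nu_j^1-\nu\|^2$, and we apply (B.3) at iteration $l_j^2$.

By (A.1), the numbers $\sigma(p)$ with $l(p)=l$ sum to at most $N\delta_l$. Combining (B.4) with (B.1), we get, for every $j$ and $r$,
$$
\sum_{p:\ l(p)\in I_j^r}\|p\|\|\hat p-\nu_j^r\|^2\le216D+32ND_j\le248ND .\tag{B.5}
$$
Similarly, if $p'$ is the segment of worker $j$ with $l(p')=l_j^{r'}$, then
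$$
\|p'\|\|\hat p'-\nu_j^r\|^2\le140ND_j\qquad\text{for }r\le r' .\tag{B.6}
$$
For $r=r'$, this follows from (B.4) and the second inequality of (B.1). For $r<r'$, it follows from the first inequality of (B.1).

The segments sum to $S^k$, and their norms sum to $V_k$. Therefore
$$
V_k^2-\|S^k\|^2=\frac12\sum_{p,p'}\|p\|\|p'\|\|\hat p-\hat p'\|^2\le\sum_{p'}\ \sum_{p:\ l(p)\le l(p')}\|p\|\|p'\|\|\hat p-\hat p'\|^2 .
$$
Fix a segment $p'$ of worker $j$, with $l(p')=l_j^{r'}$. Each $p$ in the inner sum has $l(p)\in I_j^r$ for some $r\le r'$. For that $r$, use
$$
\|\hat p-\hat p'\|^2\le2\|\hat p-\nu_j^r\|^2+2\|\hat p'-\nu_j^r\|^2 .
$$
By (B.5) and (B.6), the inner sum is at most $992ND\|p'\|+280NV_kD_j$. Summing over $p'$ gives at most $1552NV_kD$, which proves (12). ∎

## Appendix C: Proof of Lemma 3

Fix $i$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the indices $k+1$ with $i\in\mathcal A_k$. By Assumption 1, $t_{j+1}-t_j\le\tau$. For $k<t_1$, we have $x_i^k=x^0$, and the claim is the triangle inequality.

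Put $\epsilon_j=\|x_i^{t_{j+1}}-x_0^{t_j}\|$. By (8), $\epsilon_0=0$ and, for $j\ge1$,
$$
\epsilon_j\le\alpha\|x_0^{t_j}-x_i^{t_j}\|\le\alpha\big(\|x_0^{t_j}-x_0^{t_{j-1}}\|+\epsilon_{j-1}\big).
$$
Thus, for $t_{j+1}\le k<t_{j+2}$,
$$
\|x_0^k-x_i^k\|\le\|x_0^k-x_0^{t_j}\|+\sum_{r=1}^j\alpha^r\|x_0^{t_{j-r+1}}-x_0^{t_{j-r}}\| .
$$
Bound each norm on the right by the sum of the corresponding step lengths. Each $\delta_s$ with $s<k$ then occurs once, with a coefficient $\alpha^r$ for some $r\ge0$ satisfying $s\ge t_{j-r}$. Since $k-1-s<t_{j+2}-t_{j-r}\le(r+2)\tau$, this coefficient is at most $\psi_{k-1-s}$. ∎
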